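# Theory Revision with Queries: The Complexity of an Individual Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory revision, a learner is given a Boolean formula and must identify a target obtained from it by a few syntactic changes. Query bounds for this problem are usually stated for the worst formula in a class. We ask how many queries are needed for *each* formula, and whether one efficient algorithm can be optimal for all formulas at once. We answer both questions in the deletions-only model with membership and equivalence queries. For every read-once formula and every revision distance $e$, we determine the query complexity up to an absolute constant factor. It is an explicit, efficiently computable parameter of the formula's tree, and a single polynomial-time algorithm attains it. We also determine the complexity under every limit on the number of equivalence queries: $e$ of them give the full benefit, while $e-1$ are, up to a constant factor, no better than none. For Horn sentences the answer is negative. Unless P = NP, no polynomial-time algorithm with proper equivalence queries is within a factor $n^{1-\varepsilon}$ of optimal for every $n$-variable sentence, even for a single revision.

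## 1 Introduction

Some theories are easier to repair than others. Suppose that one variable has been dropped from a long disjunction. A single counterexample points to it. If a variable has instead been dropped from a disjunction of many two-variable terms, a counterexample may leave half of the variables under suspicion. The two theories have the same length and the same number of errors, but their owners face different amounts of work.

Goldsmith, Sloan, Szörényi and Turán [8] observe that revision attaches a learning problem to every single formula $\varphi$: identify an unknown function that is at most $e$ revisions away from $\varphi$. Let $Q_e(\varphi)$ be the number of membership and equivalence queries that this requires. Their upper bounds hold uniformly over a class of formulas, and their lower bounds concern specially chosen members of the class. This suggests a question that does not seem to have been considered.

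> Can $Q_e(\varphi)$ be read off from $\varphi$, and is there one efficient algorithm that uses $O(Q_e(\varphi))$ queries for every $\varphi$ and $e$?

We call such an algorithm *instance optimal*. We study the two classes for which [8] gives deletions-only algorithms.

### 1.1 Results for the two syntactic forms

For read-once formulas both answers are yes. We prove that

$$Q_e(\varphi)=\Theta\!\left(e\log\Bigl(2+\frac{w_e(\varphi)}{e}\Bigr)+H_e(\varphi)\right),$$

with absolute constants. Informally, the *width* $w_e$ counts the places in the formula that $e$ counterexamples can put under suspicion. The *height* $H_e$ is the cost of searching along a path in each of $e$ disjoint subformulas. The algorithm attaining the bound uses proper hypotheses and need not know $e$. The lower bound allows arbitrary hypotheses and unlimited computation.

If fewer than $e$ equivalence queries are allowed, the complexity becomes $\Theta(Q_e(\varphi)+s(\varphi))$, where $s(\varphi)$ is the largest size of a minterm or maxterm. Membership queries alone attain this bound. In the language of circuit testing, this determines, up to a constant factor, the number of adaptive tests needed to diagnose $e$ stuck inputs in any given fanout-free circuit of AND, OR and NOT gates. Table 1 gives some examples.

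| Initial formula on $n$ variables | At least $e$ equivalence queries allowed | Fewer than $e$ allowed |
|---|---|---|
| $x_1\vee\dots\vee x_n$ | $e$ | $n$ |
| $x_1\vee(x_2\wedge(x_3\vee\cdots))$ | $e+\log n$ | $n$ |
| DNF with $a\ge2$ disjoint terms of size $b\ge2$ | $e\log(2+\min(a,n/e))$ | $a+b+e\log(2+\min(a,n/e))$ |
| Complete alternating binary tree | $e\log(2n/e)$ | $\sqrt n+e\log(2n/e)$ |

*Table 1: Total number of queries, up to constant factors, for $1\le e\le n$.*

For Horn sentences both answers are no, unless P = NP. One can neither approximate $Q_1(\varphi)$ within $n^{1-\varepsilon}$ in polynomial time, nor efficiently revise within that factor of the optimum.

### 1.2 Outline

Section 2 reviews earlier results, and Section 3 gives the definitions. Section 4 treats read-once formulas, and Section 5 treats Horn sentences.

## 2 Previous Work

The closest work is [8]. It gives an $O(e\log n)$ query algorithm for read-once formulas, and an $\Omega(e\log(n/e))$ lower bound for $\bigvee_i(x_i\wedge y_i)$. It also shows that a disjunction requires $n-e$ membership queries when fewer than $e$ equivalence queries are allowed. These are Theorems 23, 25 and 28 there. Our Theorems 5 and 6 replace them by bounds that are tight for every formula.

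We take from [8] the plan of finding maximal constant subformulas one at a time by sensitization. Our Horn construction builds on the sentence behind its Theorem 16. Other revision algorithms for DNF and Horn formulas appear in [7, 9].

Certificate size characterizes the query complexity of any finite class $\mathcal C$, up to a factor of about $\log|\mathcal C|$ [11, 12]. For revisions of a read-once formula this factor can be as large as the upper bound of [8], so a finer description is needed. Manurangsi [15] proves conditional inapproximability results for the optimal mistake bound of an explicitly listed class.

Fanout-free circuits have a long history in switching theory. Hayes [10] and Berger and Kohavi [5] study minimum test sets for *detecting* faults. The assignments with which our membership-query algorithm screens the formula are of this classical kind. Markowsky [16] shows that $n+1$ tests *diagnose* a single fault. Our bounds concern adaptive diagnosis and depend on both the circuit and the number of faults.

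Finally, we use doubling search [4], whose application to group testing is well known [3].

## 3 Preliminaries

We work in Angluin's query model [1]. For a target function $\psi$, the membership query $\mathrm{MQ}(a)$ returns $\psi(a)$. The equivalence query $\mathrm{EQ}(h)$ returns "correct" if $h\equiv\psi$, and otherwise an assignment on which they differ. All algorithms are deterministic, and logarithms have base 2.

### 3.1 Revision complexity

A *revision* of $\varphi$ is obtained by fixing some occurrences of variables to constants. In a Horn sentence, each such operation deletes a literal or a clause. Let $\mathcal C_e(\varphi)$ be the class of functions obtained by fixing at most $e$ occurrences. An equivalence query is *proper* if its hypothesis is a revision of $\varphi$.

**Definition 1.** $Q_e(\varphi)$ is the least worst-case number of membership and proper equivalence queries needed to identify a member of $\mathcal C_e(\varphi)$. The algorithm may depend on $\varphi$ and $e$, has no time limit, and need not confirm its output. $Q_e^q(\varphi)$ is the same quantity when at most $q$ of the queries may be equivalence queries.

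The *mistake bound* $M_e(\varphi)$ [14] is the least worst-case number of counterexamples received before the answer "correct", when only equivalence queries are used and hypotheses are arbitrary.

The following theorem holds for every concept class. We state it for ours.

**Theorem 2 (Auer and Long [2]).** *Every algorithm identifying the members of $\mathcal C_e(\varphi)$ with membership queries and arbitrary equivalence queries makes at least $\log(4/3)\cdot M_e(\varphi)$ queries in the worst case.*

We bound $M_e$ from below with the usual binary search adversary.

**Lemma 3.** *Let $c\in\{0,1\}$, and suppose that $\mathcal C_e(\varphi)$ contains functions $f_t$ indexed by $t\in\prod_{i=1}^r\{0,\dots,m_i\}$. Suppose that for each $i$ and each $1\le j\le m_i$ there is an assignment $a$ such that, for all $t$, we have $f_t(a)=c$ if and only if $t_i\ge j$. Then*
$$M_e(\varphi)\ge\tfrac12\sum_i\log(1+m_i).$$

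**Proof.** The adversary keeps an interval of possible values for each $t_i$, initially of size $2^{\lfloor\log(1+m_i)\rfloor}$. Given a hypothesis $h$, it picks an interval of size at least two and returns the assignment $a$ that separates its halves. It keeps the half on which $f_t(a)\ne h(a)$. This forces $\sum_i\lfloor\log(1+m_i)\rfloor$ counterexamples, which is at least the stated number. □

### 3.2 Read-once formulas

Let $\varphi$ be a constant-free formula over $\wedge,\vee,\neg$ in which each of $n\ge2$ variables occurs once. After pushing negations to the leaves and renaming literals, we may assume that $\varphi$ is monotone. We also merge adjacent gates of the same type. Thus gate types alternate, and every gate has at least two children. These changes do not affect the revision problem.

We name gates by their neutral values: an OR gate is a *0-gate*, and an AND gate is a *1-gate*. Exchanging 0 with 1 and AND with OR turns each statement into its dual.

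A node is *under* $v$ if it belongs to the subtree rooted at $v$, which includes $v$. Two nodes *meet* at their lowest common ancestor. An *antichain* is a set of nodes none of which is under another. An antichain is *$c$-free* if no two of its members meet at a $c$-gate. We write $\mathrm{ht}(v)$ for the number of nodes on a longest downward path from $v$, so variables have height 1.

The minterms of $\varphi$ are its maximal 0-free sets of variables, and the maxterms are its maximal 1-free sets of variables (see [13]). Let $s(\varphi)$ be the largest size of a minterm or maxterm.

## 4 Revising an individual read-once formula

We first define the parameter and state the results. We then describe the algorithm, give an example, and prove the upper and lower bounds.

**Definition 4.** A *$c$-terminal* is a child of a $c$-gate that has no $c$-gate under it. A *$c$-pool* is a $c$-free set of $c$-terminals. Let $w_e(\varphi)$ be the largest size of a union of at most $e$ pools of the same type $c$, maximized over $c$. Put
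$$H_e(\varphi)=\max\Bigl\{\sum_{v\in A}\log\mathrm{ht}(v): A\text{ is an antichain},\ |A|\le e\Bigr\},$$
$$D_e(\varphi)=e\log\Bigl(2+\frac{w_e(\varphi)}e\Bigr)+H_e(\varphi).$$

For example, a 0-terminal is an input of an OR gate that is either a variable or a conjunction of variables. The $c$-terminals form an antichain, and there is one under every $c$-gate. Every variable is a terminal of its parent's type. We omit the argument $\varphi$ when it is clear. Note that $D_e\ge e$.

**Theorem 5.** *For every read-once formula $\varphi$ and every $1\le e\le n$,*
$$D_e(\varphi)/85\ \le\ Q_e(\varphi)\ \le\ 10D_e(\varphi).$$
*The upper bound is attained by a single polynomial-time algorithm that is not given $e$.*

**Theorem 6.** *For every read-once formula $\varphi$ and every $1\le e\le n$,*
$$Q_e^q(\varphi)=\begin{cases}\Theta(D_e(\varphi))&\text{if }q\ge e,\\ \Theta(D_e(\varphi)+s(\varphi))&\text{if }0\le q<e.\end{cases}$$
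*The constants are absolute, and the upper bounds are attained in polynomial time.*

The lower bounds in both theorems also hold for arbitrary hypotheses.

### 4.1 Faults and simultaneous sensitization

Fix a revision $\psi$ of $\varphi$ that computes a nonconstant function. Write $\psi_v$ for the function computed at node $v$. A *fault* is a node $v$ such that $\psi_v$ is constant and no proper ancestor of $v$ computes a constant. It is a *$c$-fault* if $\psi_v\equiv c$.

The parent of a $c$-fault is nonconstant, so it is a $c$-gate. The faults form an antichain. Each fault has a fixed variable under it, and each fixed variable is under a fault. Hence fixing at most $e$ variables produces at most $e$ faults, and replacing all faults in $\varphi$ by their values gives a formula equivalent to $\psi$.

Let $U$ be a nonempty $c$-free antichain, and let $T(U)$ be the union of the paths from the root to the members of $U$. Define an assignment $a_{c,U}$ as follows. For each variable, find the lowest node of $T(U)$ on its path to the root. Give the variable value $c$ if this node is a $c$-gate outside $U$, and value $1-c$ otherwise.

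We say that $\mathrm{Test}_c(U)$ *fires* if $\mathrm{MQ}(a_{c,U})=c$. For $|U|=1$ this is path sensitization as in [8]. The next lemma shows that many paths can be tested together, and that faults never conceal one another in such a test.

**Lemma 7.** *$\mathrm{Test}_c(U)$ fires if and only if $T(U)$ contains a $c$-fault.*

**Proof.** By duality let $c=0$, and write $a=a_{0,U}$. Consider the nodes $v\in T(U)$ that have no fault as a proper ancestor. We show by induction upward that $\psi_v(a)=0$ exactly when $T(U)$ contains a 0-fault under $v$.

This is immediate if $v$ is a fault. Otherwise $\psi_v$ is monotone and nonconstant, and there are three cases.

1. If $v\in U$, then all variables under $v$ have value 1, so $\psi_v(a)=1$. No other node of $T(U)$ is under $v$.
2. If $v\notin U$ is an AND gate, then no child is constant 0. Children outside $T(U)$ receive only 1's, so they evaluate to 1. Thus $\psi_v(a)=0$ exactly when some child in $T(U)$ evaluates to 0.
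3. If $v\notin U$ is an OR gate, then exactly one child is in $T(U)$, since $U$ is 0-free. The others receive only 0's and are not constant 1, so they evaluate to 0. Thus $v$ has the value of its child in $T(U)$.

In the last two cases the claim follows from the induction hypothesis. At the root it is the lemma. □

Call a $c$-terminal *bad* if it is under a $c$-fault. By Lemma 7, one query decides whether a pool has a bad member.

For a set $F$ of faults, let $h_F$ be obtained from $\varphi$ by making each member of $F$ equal to its constant. We do this by fixing as few variables under it as possible, which takes polynomial time [8, Lemma 22]. Thus $h_F$ is a proper hypothesis and fixes no more variables than $\psi$.

**Lemma 8.** *Given $F$ and an assignment $a$ with $h_F(a)\ne\psi(a)=c$, one can find, in polynomial time and without queries, a $c$-pool with a member under a $c$-fault outside $F$.*

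**Proof.** Let $c=0$, so that $h_F(a)=1$. Grow a subtree $S$ from the root, stopping at variables and at members of $F$. At an AND gate take all children. At an OR gate take one child that evaluates to 1 in $h_F$ on $a$. All nodes of $S$ then evaluate to 1 in $h_F$. The 0-terminals in $S$ form a pool, and this is our output.

Walk down $S$ from the root through nodes $v$ with $\psi_v(a)=0$, stopping at the first fault. If the current node is not a fault, then it is not in $F$. It is not a variable either, since an unfixed variable has the same value in $\psi$ and $h_F$. At an AND gate some child has $\psi$-value 0, and at an OR gate all children do, so the walk can continue within $S$. It therefore ends at a 0-fault $v$. Since $v$ evaluates to 1 in $h_F$, it is not in $F$.

No member of $F$ is under $v$. Among the nodes of $S$ under $v$ that have an OR parent, choose a lowest one, $z$. There is such a node, since $v$ qualifies. If $z$ were not a 0-terminal, it would be an AND gate with an OR child. That child and one of its children would belong to $S$, contrary to the choice of $z$. □

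### 4.2 The revision algorithm

A *doubling search* finds an unknown positive integer $t$ by asking whether $t\ge2,4,8,\dots$ and then bisecting the remaining interval. It asks at most $2\log t+1$ questions of the form "is $t\ge i$?", all with $i\ge2$. Questions beyond a known upper bound are answered without a query.

The algorithm maintains the set $F$ of faults found so far, and it *marks* terminals that need no further attention. Its main subroutine makes two searches. The first runs across a pool to find a bad terminal. The second runs upward from that terminal to find the fault.

**Algorithm 1** Locate$(c,U)$. The input $U=\{z_1,\dots,z_m\}$ is a $c$-pool of unmarked terminals, at least one of which is bad.

1. By doubling search, find the least $j$ such that $z_j$ is bad. Here $j\ge i$ if and only if $\mathrm{Test}_c(\{z_1,\dots,z_{i-1}\})$ does not fire.
2. Let $u_1=z_j,u_2,\dots$ be the path from $z_j$ to the root. By doubling search, find the $d$ such that $u_d$ is a fault. Here $d\ge i$ if and only if $\mathrm{Test}_c(\{u_i\})$ fires.
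3. Add $u_d$ to $F$ with value $c$. Mark $z_1,\dots,z_j$ and all terminals under $u_d$.

**Algorithm 2** Revise$(\varphi)$.

1. Query the all-0 and all-1 assignments. If the answers agree, return a revision computing that constant.
2. Set $F=\emptyset$, with all terminals unmarked.
3. While $\mathrm{EQ}(h_F)$ returns a counterexample $a$:
   - put $c=1-h_F(a)$;
   - let $U$ be the set of unmarked members of the pool given by Lemma 8;
   - call Locate$(c,U)$.
4. Return $h_F$.

A long search in Step 1 of Locate uses up a large pool, and a long search in Step 2 removes a tall subformula. An expensive run therefore exhibits large disjoint pools or tall disjoint subformulas. Section 4.5 shows that these make the problem hard for every algorithm.

### 4.3 An example run

Let
$$\varphi=(x_1\vee x_2)\wedge(x_3\vee x_4)\wedge(x_5\vee g),\qquad g=x_6\wedge(x_7\vee x_8),$$
and let the target fix $x_1$ to 1 and $x_6$ to 0. Then $g$ is a 0-fault and $x_1\vee x_2$ is a 1-fault.

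Suppose that the first counterexample is the negative instance 10100110. It gives the 0-pool $\{x_1,x_3,x_7\}$. The tests of $\{x_1\}$ and $\{x_1,x_3\}$ query 10111111 and 10101111. Neither fires, so $x_7$ is the first bad terminal.

In the upward search, the test of $x_7\vee x_8$ fires, that of $x_5\vee g$ does not, and that of $g$ fires. Thus $g$ is the fault, and the hypothesis becomes $(x_1\vee x_2)\wedge(x_3\vee x_4)\wedge x_5$.

Suppose that the next counterexample is the positive instance 00101000. Its 1-pool has the single member $x_1\vee x_2$. The test of the root does not fire, so this terminal is itself the fault. The resulting hypothesis $(x_3\vee x_4)\wedge x_5$ is correct.

### 4.4 Correctness and query complexity

**Lemma 9.** *Suppose that $\psi$ has at most $e$ faults. Consider a sequence of calls to Locate, each satisfying its input condition, starting with $F=\emptyset$ and no marks.*

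*(a) Each call adds a new fault to $F$.*

*(b) A $c$-terminal under a $c$-fault outside $F$ is unmarked.*

*(c) The calls together make at most $4e+2D_e$ queries.*

**Proof.** The searches are correct by Lemma 7. All terminals under members of $F$ are marked, while $z_j$ is unmarked. So the fault found is new, which proves (a). A terminal is marked only if it is not bad or is under a member of $F$. Since the faults form an antichain, (b) follows.

For (c), suppose that there are $k\le e$ calls, and that the $i$th finds the numbers $j_i$ and $d_i$. The total cost is at most
$$2k+2\sum_i\log j_i+2\sum_i\log d_i.$$
The $i$th fault has height at least $d_i$, so $\sum_i\log d_i\le H_e$.

The sets $\{z_1,\dots,z_{j_i}\}$ are pools. They are pairwise disjoint, since each is unmarked before its call and marked after it. Those of either type cover at most $w_e$ terminals, so $\sum_i j_i\le2w_e$. Put $j_i=0$ for $k<i\le e$. By concavity,
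$$\sum_{i\le k}\log j_i\le\sum_{i\le e}\log(1+j_i)\le e\log\Bigl(1+\frac{2w_e}e\Bigr)\le e+e\log\Bigl(2+\frac{w_e}e\Bigr).$$
Substituting these two estimates gives (c). □

**Proof of the upper bound in Theorem 5.** The target is monotone, so Step 1 of Revise handles exactly the constant targets. Otherwise, Lemma 8 and Lemma 9(b) show inductively that every call to Locate satisfies its input condition. By Lemma 9(a) there are at most $e+1$ equivalence queries. The total number of queries is at most
$$2+(e+1)+4e+2D_e\le10D_e.$$
Every step takes polynomial time. □

### 4.5 A matching lower bound

Write $M=M_e(\varphi)$. We bound each term of $D_e$ by a multiple of $M$. Several faults can merge into a single fault higher in the tree, so we first give a condition that prevents this.

**Lemma 10.** *Let $A$ be an antichain, each of whose members has a $c$-gate as its parent and either is a variable or has a variable child. Suppose that no gate has all its children in $A$. Then fixing $|A|$ suitable variables gives a nonconstant revision whose faults are exactly the members of $A$, all with value $c$.*

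**Proof.** For each $v\in A$, fix $v$ or a variable child of $v$ to $c$. If $v$ is a gate, it is a $(1-c)$-gate, so in both cases $v$ becomes constant $c$.

By induction upward, every node that is not under a member of $A$ is nonconstant. Indeed, such a variable is unfixed. Such a gate has a child outside $A$, all its children outside $A$ are nonconstant, and its children in $A$ have its neutral value. □

**Lemma 11.** *If $K_1,\dots,K_r$ are disjoint $c$-pools and $r\le e$, then $\sum_i\log(1+|K_i|)\le4M$.*

**Proof.** We may assume that the pools are nonempty. At each $c$-gate, *protect* one child chosen uniformly at random. Let $K_i'$ be the unprotected part of $K_i$. Every terminal is unprotected with probability at least $1/2$. By concavity,
$$\log(1+|K_i'|)\ge\frac{|K_i'|}{|K_i|}\log(1+|K_i|).$$
Taking expectations, we can fix the protected children so that
$$\sum_i\log(1+|K_i'|)\ge\tfrac12\sum_i\log(1+|K_i|).$$

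Write $K_i'=\{z_{i,1},\dots,z_{i,m_i}\}$. For $t\in\prod_i\{0,\dots,m_i\}$, Lemma 10 gives $f_t\in\mathcal C_e(\varphi)$ whose faults are the terminals $z_{i,t_i}$ with $t_i>0$.

Let $U=\{z_{i,j},\dots,z_{i,m_i}\}$. The only $c$-terminals in $T(U)$ are those of $U$. Since the pools are disjoint, Lemma 7 shows that $\mathrm{Test}_c(U)$ fires for $f_t$ exactly when $t_i\ge j$. Lemma 3 completes the proof. □

**Lemma 12.** *We have $e\le8M$ and $e\log(2+w_e/e)\le16M$.*

**Proof.** At least $n/2$ variables are terminals of the same type. Apply Lemma 11 to $\min(e,\lceil n/2\rceil)\ge e/2$ of them, taken as singleton pools. This gives $e\le8M$, and it also gives the second inequality when $w_e\le2e$.

Now let $w=w_e>2e$, and put $\ell=\lceil w/(2e)\rceil\le w/e$. Take at most $e$ pools of one type covering $w$ terminals. Since subsets of pools are pools, we may assume that they are disjoint. Cut each into blocks of size $\ell$, discarding at most $\ell-1<w/(2e)$ terminals from it.

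More than $w/2$ terminals remain, so there are at least $w/(2\ell)\ge e/2$ blocks. Keep $e$ of the blocks, or all of them if there are fewer. Lemma 11 gives
$$4M\ge\frac e2\log\Bigl(1+\frac w{2e}\Bigr)=\frac e2\Bigl(\log\Bigl(2+\frac we\Bigr)-1\Bigr)\ge\frac e4\log\Bigl(2+\frac we\Bigr).\qquad\square$$

For the height term, a gate on a long path may require many revisions to become constant. We show that if many gates on the path have this property, their side branches supply a large pool.

**Lemma 13.** *We have $H_e\le19M$.*

**Proof.** Let $v_1,\dots,v_r$ be an antichain with $r\le e$, and choose a longest downward path from each $v_i$. This path contains at least $(\mathrm{ht}(v_i)-3)/2$ AND gates other than $v_i$. For each such gate, choose a child off the path. Let $p_i$ of these children be variables and $p_i'$ be OR gates. Then
$$\mathrm{ht}(v_i)\le2(p_i+p_i')+3\le3(1+p_i)(1+p_i').\tag{1}$$

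Choose a 0-terminal under each of the $p_i'$ OR gates. Any two of these terminals meet at an AND gate of the path, so they form a pool. The pools for different $i$ are disjoint. By Lemma 11,
$$\sum_i\log(1+p_i')\le4M.\tag{2}$$

Next, list the AND gates whose chosen child is a variable as $g_{i,1},\dots,g_{i,p_i}$, from bottom to top. For $t\in\prod_i\{0,\dots,p_i\}$, let $A_t=\{g_{i,t_i}:t_i>0\}$. The parent of $g_{i,t_i}$ is an OR gate under $v_i$, so distinct members of $A_t$ have distinct parents. Lemma 10 gives $f_t\in\mathcal C_e(\varphi)$ with fault set $A_t$.

By Lemma 7, $\mathrm{Test}_0(\{g_{i,j}\})$ fires for $f_t$ exactly when $t_i\ge j$. Hence Lemma 3 gives
$$\sum_i\log(1+p_i)\le2M.\tag{3}$$

Combining (1)–(3) with $e\le8M$, we obtain $\sum_i\log\mathrm{ht}(v_i)\le e\log3+6M\le19M$. □

**Proof of the lower bound in Theorem 5.** Lemmas 12 and 13 give $D_e\le35M$. Apply Theorem 2, noting that $35/\log(4/3)<85$. □

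Theorem 2 and the upper bound also show that $M_e(\varphi)=\Theta(D_e(\varphi))$.

### 4.6 Limiting the equivalence queries

One could simulate each equivalence query by a fresh set of tests. We show that one set of tests is enough for the whole run. We need the following form of the familiar fact that cographs are perfect.

**Lemma 14.** *For any antichain $Z$ and any $c$, one can find in polynomial time a partition of $Z$ into $r$ sets that are $c$-free, together with a $(1-c)$-free subset of $Z$ of the same size $r$. Moreover, $r\le s(\varphi)$.*

**Proof.** Construct the partition and the subset for each subtree, working upward. The construction is trivial for a subtree that is rooted at a member of $Z$ or contains none. At a $c$-gate, collect all the children's classes and unite their subsets. At a $(1-c)$-gate, merge the children's $i$th classes for each $i$, and keep the largest of their subsets.

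Finally, replacing each node of the subset by a variable under it gives $r$ variables that form a $(1-c)$-free set. Thus $r\le s(\varphi)$. □

**Algorithm 3** ReviseMQ$(\varphi)$.

1. Perform Steps 1 and 2 of Revise.
2. For $c=0,1$, partition the $c$-terminals into at most $s(\varphi)$ pools.
3. Process each such $c$-pool in turn. While its unmarked part $U$ is nonempty and $\mathrm{Test}_c(U)$ fires, call Locate$(c,U)$.
4. Return $h_F$.

**Lemma 15.** *ReviseMQ identifies every member of $\mathcal C_e(\varphi)$ with at most $2s(\varphi)+9D_e$ membership queries.*

**Proof.** Each call to Locate satisfies its input condition by Lemma 7. Suppose that a $c$-fault $v$ is never found. Since the parent of $v$ is a $c$-gate, some $c$-terminal is under $v$. This terminal is bad, and it stays unmarked by Lemma 9(b). The loop for its pool could then never have ended. So all faults are found.

Outside Locate, Step 3 makes at most $e$ tests that fire and at most $2s(\varphi)$ that do not. Adding the two initial queries and the cost in Lemma 9(c) gives the bound. □

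The next argument extends the adversary for disjunctions in [8, Theorem 28].

**Lemma 16.** *An algorithm that identifies the members of $\mathcal C_e(\varphi)$ with fewer than $e$ equivalence queries makes at least $s(\varphi)$ queries in the worst case, even with arbitrary hypotheses.*

**Proof.** By duality, assume that $Z$ is a maxterm of size $s(\varphi)$. Each minterm contains at most one member of $Z$. For $B\subseteq Z$, let $\varphi_B$ fix the variables of $B$ to 0. Then $\varphi_B(a)=1$ exactly when the 1's of $a$ contain a minterm of $\varphi$ disjoint from $B$.

The adversary maintains disjoint sets $B,L\subseteq Z$, initially empty. It ensures that every $\varphi_{B'}$ with $B\subseteq B'\subseteq Z\setminus L$ is consistent with its answers.

- To $\mathrm{MQ}(a)$ it answers $\varphi_B(a)$. If the answer is 1, it chooses a witnessing minterm and adds that minterm's member of $Z$, if any, to $L$.
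- To $\mathrm{EQ}(h)$ with $h\not\equiv\varphi_B$ it returns a point of disagreement, and updates $L$ as for a membership query at that point.
- To $\mathrm{EQ}(h)$ with $h\equiv\varphi_B$ it picks $z\in Z\setminus(B\cup L)$ and adds $z$ to $B$. It returns the characteristic vector of a minterm containing $z$ as a negative counterexample.

Each answer preserves the invariant and adds at most one element to $B\cup L$. Also, $|B|<e$ throughout. After fewer than $s(\varphi)$ queries, some $z\in Z$ is outside $B\cup L$. The distinct functions $\varphi_B$ and $\varphi_{B\cup\{z\}}$ are then both possible targets, so the algorithm cannot stop. □

**Proof of Theorem 6.** If $q\ge e$, run Revise and stop as soon as $|F|=e$, if that happens. This uses at most $e$ equivalence queries, and the bounds follow from Theorem 5. If $q<e$, combine Lemmas 15 and 16 with the lower bound of Theorem 5. □

### 4.7 Evaluating the bound

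**Proposition 17.** *The integers $w_e(\varphi)$, $2^{H_e(\varphi)}$ and $s(\varphi)$ can be computed in polynomial time.*

**Proof.** Fix $c$, and let $W(v,j)$ be the largest number of $c$-terminals under $v$ that $j$ pools can cover. It is $\min(j,1)$ at a $c$-terminal, and 0 if no $c$-terminal is under $v$. At any other $(1-c)$-gate it is $\sum_uW(u,j)$, summed over the children $u$. At a $c$-gate each pool lies under a single child, so we maximize $\sum_uW(u,j_u)$ subject to $\sum_uj_u\le j$.

Similarly, let $P(v,j)$ be the largest product of heights of an antichain of at most $j$ nodes under $v$. It is 1 for $j=0$. Otherwise it is the larger of $\mathrm{ht}(v)$ and the maximum of $\prod_uP(u,j_u)$ subject to $\sum_uj_u\le j$. Both maximizations can be done by dynamic programming over the children.

Finally, the largest minterm size is computed by adding at AND gates and maximizing at OR gates. Maxterms are dual. □

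For a single revision the answer is especially simple.

**Corollary 18.** *If $\varphi$ has $g$ gates after merging, then $Q_1(\varphi)=\Theta(\log(1+g))$.*

**Proof.** Let $h$ be the height of the root, so that $D_1=\log(2+w_1)+\log h$. Members of a pool have distinct parents, so $w_1\le g$. Also $h\le g+1$. This proves the upper bound.

For the lower bound assume $g>1$, and let $b$ be the number of gates all of whose children are variables. Then $g\le bh$. By Lemma 14, for some $c$ at least $\sqrt b$ of these gates form a $c$-free set. Each of them is a $c$-terminal or has one as a child. Hence $w_1\ge\sqrt b$, and $\log g\le2D_1$. □

We also close the gap between the worst-case bounds of [8].

**Corollary 19.** *For all $1\le e\le n$, the maximum of $Q_e(\varphi)$ over $n$-variable read-once formulas is $\Theta(e\log(2n/e))$.*

**Proof.** We have $w_e\le n$. A node $v$ has at least $\mathrm{ht}(v)$ variables under it, so concavity gives $H_e\le e\log(1+n/e)$. Conversely, a read-once DNF with $\lfloor n/2\rfloor$ terms of size at least two has $w_e\ge\lfloor n/2\rfloor$. □

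The entries of Table 1 are obtained as follows.

- In the disjunction and the chain, every pool has at most one member, so $w_e\le e$. The values of $H_e$ are $1$ and $\log n$, respectively, and $s\ge n/2$.
- For the DNF, $w_e=\min(ae,n)$, $H_e\le e\log3$ and $s=\max(a,b)$.
- For the complete tree, $s=\Theta(\sqrt n)$, and all variables are terminals of one type. Lemma 14 partitions them into at most $s$ pools. Taking the largest pools gives $w_e/e\ge\min(n/e,n/s)=\Omega(\sqrt{n/e})$, which matches Corollary 19.

## 5 Revising an individual Horn sentence

To *approximate* a quantity $X$ within $\rho$ is to output a number between $X$ and $\rho X$. Zuckerman [17], derandomizing results of Håstad and of Feige and Kilian [6], proved the following. For every $\delta>0$, it is NP-hard to approximate the chromatic number $\chi(G)$ of a $k$-vertex graph within $k^{1-\delta}$. The same holds for the independence number $\alpha(G)$.

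**Theorem 20.** *Let $\varepsilon>0$, and assume $\mathrm P\ne\mathrm{NP}$.*

*(a) No polynomial-time algorithm approximates $Q_1(\varphi)$ within $n^{1-\varepsilon}$ for all $n$-variable Horn sentences $\varphi$.*

*(b) No polynomial-time algorithm, given any such $\varphi$, identifies every member of $\mathcal C_1(\varphi)$ with at most $n^{1-\varepsilon}Q_1(\varphi)$ membership and proper equivalence queries.*

### 5.1 Encoding graph coloring

Let $G$ have $k\ge2$ vertices. Introduce variables $x_v,y_v,t_v$ for each vertex $v$, and put
$$\theta_G=\bigwedge_{uv\in E(G)}(x_u\wedge x_v\to\mathbf F),\qquad C_v=\Bigl(y_v\wedge\bigwedge_{u\ne v}t_u\to x_v\Bigr),\qquad\varphi_G=\theta_G\wedge\bigwedge_vC_v.$$

Let $\psi_v$ be obtained from $\varphi_G$ by deleting $y_v$ from $C_v$. For a set $I$ of vertices, let $b_I$ be the assignment in which all $t$'s are 1, all $y$'s are 0, and $x_u=1$ exactly for $u\in I$. If $I$ is independent, then
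$$\psi_v(b_I)=1\iff v\in I.\tag{4}$$

Thus a learner can search for $v$ one independent set at a time. The $t$-variables, arranged as in [8, Theorem 16], prevent proper equivalence queries from doing better.

**Lemma 21.** $Q_1(\varphi_G)\le\chi(G)+\lceil\log k\rceil+2$.

**Proof.** Ask $\mathrm{EQ}(\varphi_G)$, and suppose that it returns a counterexample $a$. If $a$ is positive, then a clause was deleted, and it is the unique clause that $a$ falsifies.

Otherwise a literal was deleted. It is the only literal of its original clause that is true at $a$. Query the assignment $a'$ obtained from $a$ by setting all $t$'s and $y$'s to 0. This assignment satisfies $\varphi_G$. It also satisfies each $C_v$ with any one literal deleted, because the body of $C_v$ has $k\ge2$ variables. Hence $a'$ is negative exactly when a clause of $\theta_G$ was shortened.

In that case the target is $\varphi_G\wedge\neg x_v$ for some $v$. Setting a group of $x$'s to 0 in $a'$ makes it positive exactly when the group contains $x_v$. Binary search finds $v$.

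Otherwise some $C_v$ was shortened, and it suffices to find $v$. Query $b_\emptyset$, which is negative exactly when the deleted variable is $y_v$.

- If $b_\emptyset$ is positive, then setting a group of $y$'s to 0 in $a$ makes it positive exactly when the group contains $y_v$. Binary search again finds $v$.
- If $b_\emptyset$ is negative, then the target is $\psi_v$. By (4), at most $\chi(G)-1$ queries find the class of $v$ in an optimal coloring. Binary search within that class finds $v$.

The total is at most $3+(\chi(G)-1)+\lceil\log k\rceil$. □

### 5.2 A lower bound

**Lemma 22.** *There is a polynomial-time adversary that answers membership and proper equivalence queries for $\varphi_G$ with the following property. At each query it discards an independent set of vertices, and $\psi_v$ remains consistent with all answers for every vertex $v$ not yet discarded.*

**Proof.** Every $\psi_v$ implies $\varphi_G$. The adversary answers $\mathrm{MQ}(a)$ as follows.

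1. If $\varphi_G(a)=0$, it answers 0 and discards nothing.
2. If $\varphi_G(a)=1$ and all $t$'s are 1, it answers 0 and discards $\{v:x_v=1\text{ in }a\}$. This set is independent because $a$ satisfies $\theta_G$. For every other $v$, the shortened clause of $\psi_v$ is false at $a$.
3. If $\varphi_G(a)=1$ and $t_u=0$ for some $u$, it answers 1 and discards one such $u$. For every $v\ne u$, the shortened clause of $\psi_v$ has $t_u$ in its body and is satisfied.

Now consider a proper query $\mathrm{EQ}(h)$. If $h(b_\emptyset)=1$, the adversary returns $b_\emptyset$, which every $\psi_v$ rejects.

Otherwise some clause of $h$ is false at $b_\emptyset$. That clause is empty, or is a subclause of some $C_u$ that omits $y_u$. In the first case choose $u$ arbitrarily. The clause remains false at the assignment $p_u$ obtained from $b_\emptyset$ by setting $t_u=0$. Every $\psi_v$ with $v\ne u$ accepts $p_u$. The adversary returns $p_u$ and discards $u$. □

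**Proof of Theorem 20.** The functions $\psi_v$ are distinct, since $\psi_v$ is the only one that rejects $p_v$. Run any correct revision algorithm against the adversary until at most one vertex remains, and let $q$ be the number of queries made. The algorithm cannot stop earlier.

The discarded sets, together with any remaining vertex, give a coloring of $G$. Hence $\chi(G)\le q+1$. The answers before the last query are consistent with an actual target, so $q$ is at most the algorithm's worst-case number of queries. With Lemma 21, this proves
$$\chi(G)-1\le Q_1(\varphi_G)\le\chi(G)+\lceil\log k\rceil+2.$$

We may assume $\varepsilon<1$. An algorithm as in (a) would produce, in polynomial time, a number $q$ with
$$\chi(G)-1\le q\le(3k)^{1-\varepsilon}\bigl(\chi(G)+\lceil\log k\rceil+2\bigr).$$
Running an algorithm as in (b) against the adversary would also produce such a number. In either case $q+1$ approximates $\chi(G)$ within $O(k^{1-\varepsilon}\log k)$, contradicting Zuckerman's theorem. □

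### 5.3 Arbitrary hypotheses

With arbitrary hypotheses, the halving algorithm [14] finds a single revision with logarithmically many queries. A polynomial gap is therefore impossible in that model. Even there, no efficiently computable parameter can do for Horn sentences what $D_e$ does for read-once formulas.

**Proposition 23.** *Unless $\mathrm P=\mathrm{NP}$, the query complexity of finding a single revision of a Horn sentence cannot be approximated within any constant in polynomial time. This holds with proper or arbitrary hypotheses, even when every clause has two literals.*

**Proof.** Let $G$ have $k$ vertices, none of them isolated. Adding a universal vertex ensures this without changing $\alpha=\alpha(G)$. Consider the sentence $\theta_G$.

A positive counterexample to $\theta_G$ identifies a deleted clause. A negative one is an independent set containing the vertex $v$ for which the target is $\theta_G\wedge\neg x_v$. Thus $1+\lceil\log\alpha\rceil$ queries suffice.

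Conversely, let $\{v_1,\dots,v_\alpha\}$ be independent. Put $f_0=\theta_G$ and $f_t=\theta_G\wedge\neg x_{v_t}$ for $1\le t\le\alpha$. These functions lie in $\mathcal C_1(\theta_G)$, and $f_t$ rejects the characteristic vector of $\{v_j,\dots,v_\alpha\}$ exactly when $t\ge j$. By Lemma 3 and Theorem 2, the complexity is $\Theta(\log(1+\alpha))$ in both models.

A constant-factor approximation would therefore give a number $L$ with $\log(1+\alpha)\le L\le C\log(1+\alpha)$, for a constant $C\ge1$. Then
$$1+\alpha\le\min(2^L,k+1)\le2^{L/C}(k+1)^{1-1/C}\le(1+\alpha)(k+1)^{1-1/C}.$$
This approximates $\alpha$ within $O(k^{1-1/C})$, again contradicting Zuckerman's theorem. □

## 6 Concluding Remarks

The difficulty of revising a read-once formula is determined, up to a constant factor, by its disjoint pools and its disjoint tall subformulas. When equivalence queries are scarce, its largest minterm or maxterm adds one further term. For Horn sentences, estimating the difficulty of even one revision is as hard as approximating the chromatic number.

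Two measures of an individual read-once formula are not determined here. One is the number of proper equivalence queries needed without membership queries. The other is the Vapnik–Chervonenkis dimension of $\mathcal C_e(\varphi)$. It would also be interesting to know whether instance-optimal revision remains possible when parity gates are allowed.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.

[3] A. Bar-Noy, F. K. Hwang, I. Kessler, and S. Kutten. A new competitive algorithm for group testing. *Discrete Applied Mathematics*, 52:29–38, 1994.

[4] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, 5(3):82–87, 1976.

[5] I. Berger and Z. Kohavi. Fault detection in fanout-free combinational networks. *IEEE Trans. Computers*, C-22, 1973.

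[6] U. Feige and J. Kilian. Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.*, 57(2):187–199, 1998.

[7] J. Goldsmith and R. H. Sloan. New Horn revision algorithms. *J. Machine Learning Research*, 6:1919–1938, 2005.

[8] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn and other non-DNF forms. Manuscript, February 18, 2003. Later version: Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004. Statement numbers refer to the manuscript.

[9] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47(2/3):257–295, 2002.

[10] J. P. Hayes. On realizations of Boolean functions requiring a minimal or near-minimal number of tests. *IEEE Trans. Computers*, C-20, 1971.

[11] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. 8th Conf. on Computational Learning Theory*, pages 108–117, 1995.

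[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.

[13] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 114:275–282, 1993.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[15] P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. In *Proc. Innovations in Theoretical Computer Science*, 2023.

[16] G. Markowsky. Diagnosing single faults in fanout-free combinational circuits. *IEEE Trans. Computers*, C-28(11), 1979.

[17] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
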